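# Which Pretrained Models Transfer to Every Task? An Optimal Transport Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optimal transport formulation of transfer learning, a frozen pretrained model is placed between an optimal map on the inputs and an optimal map on the outputs. The sample complexity guarantee for this scheme assumes that the target model has such a form. We determine how restrictive this assumption is. For every continuous pretrained model and $0<p\le1$, the worst-case approximation error over $p$-Hölder targets is of exact order $\rho^p$. Here $\rho$ is the largest gradient jump that a 1-Lipschitz convex function can maintain along a decision boundary of the model, minimized over all its decision boundaries. The minimax risk of transfer from $m$ samples in dimension $d$ is then of order $m^{-p/(2p+d)}+\rho^p$, and a model approximates every task if and only if $\rho=0$. For $d\ge2$ and models without critical points, this is impossible in $\mathcal C^2$ but occurs in $\mathcal C^{1+\beta}$ for every $\beta<1$. It fails for every finite ReLU network, yet holds almost surely for an untrained two-layer ReLU network of infinite width.

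## I. Introduction

Transfer learning puts a trained model to work on a task for which it was not trained. In its cheapest form the model is frozen, and only the transformations of its input and output are fitted. Cao, Guo, Tang and Wang [1] take both transformations to be optimal transport maps. The target model $f_T$ and the pretrained model $f_S$ are then related by

$$f_T=g\circ f_S\circ\nabla\varphi,\qquad \varphi\text{ convex},\quad g\text{ nondecreasing}.\tag{I.1}$$

They view (I.1) as expressing that the two tasks are similar, and derive a convergence rate when it holds.

With arbitrary input maps, any nonconstant continuous $f_S$ on a convex domain would represent every bounded target. It is optimality that gives (I.1) its content. For example, $f_S(z)=z_1$ produces only functions that are nondecreasing in $x_1$. This suggests a question: *for which pretrained models does (I.1) hold to arbitrary accuracy for every target, and how far do the other models fall short?*

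*a) Transfer learning and expressive power.* The input–model–output framework was formalized in [2], which studies the existence of a best pair of transformations with unrestricted input maps. Optimal transport as a means of aligning inputs goes back to [3]. A related line of work is adversarial reprogramming [4], where a fixed pattern is added to the input of a frozen network. The authors of [5] prove that random two-layer ReLU networks can be reprogrammed to certain Bernoulli and Gaussian classification tasks, and that training can destroy this ability. The authors of [6] construct transformers that are universal approximators under prefix tuning. These results concern particular architectures, and we know of no criterion covering all pretrained models in (I.1). Finite compositions of optimal maps generate every diffeomorphism of a closed manifold that is isotopic to the identity [7], but (I.1) allows only one input map.

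*b) Optimal transport and singular sets.* Optimal maps for the quadratic cost are gradients of convex functions [8], and those with finite range are described by Laguerre diagrams [9]. Zajíček [10] showed that a set lies in the singular set of a convex function exactly when countably many difference-of-convex (DC) hypersurfaces cover it. Quantitative estimates on singular sets appear in [11], and finite coverings in [12]. Gigli [13] proved that a measure admits a unique optimal plan to every target, induced by a map, exactly when it vanishes on all DC hypersurfaces. This countable theory does not decide our question. Section IV exhibits two models whose level sets are all covered by countably many DC hypersurfaces, and only one of them approximates every task.

*c) Our work.* We attach to each continuous model a number $\rho(f_S)$, and show that it determines the worst-case approximation error (Theorem III.1) and the minimax risk (Theorem III.2). The upper and lower bounds match up to constants that do not depend on the model. Both rest on a duality: the finest Laguerre diagram with sites in a compact set has a mesh comparable to the largest gradient jump that a 1-Lipschitz convex function can maintain on that set. We then locate the smoothness threshold for universality, and show that a model can be universal without having seen any data.

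*d) Organization of the paper.* Section II contains the setting and the geometric lemmas. The main results are proved in Section III and applied to concrete models in Section IV.

*e) Notations.*

- $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. Its diameter is $D$ and its surface area is $P$, with $P=2$ if $d=1$.
- $|E|$ is Lebesgue measure. The norms $\|\cdot\|_q$ and the product $\langle\cdot,\cdot\rangle$ refer to the uniform distribution on $\mathcal X$.
- $\partial\psi(z)$ is the subdifferential of a convex function $\psi$.
- For $0<p\le1$, $\mathcal H^p$ is the set of $f:\mathcal X\to[-1,1]$ with $|f(x)-f(y)|\le|x-y|^p$.
- A function is DC if it is a difference of two convex functions. A DC hypersurface is the graph of a DC function on $\mathbb R^{d-1}$, in some orthonormal coordinates.

## II. Problem Setting and Preliminary Analysis

Both tasks have input space $\mathcal X$ and real outputs. The pretrained model $f_S:\mathcal X\to\mathbb R$ is continuous. The target input law $P_{X_T}$ has a density on $\mathcal X$ that is bounded above and away from zero.

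### A. The Transfer Class

Let $\mathcal R(f_S)$ be the set of functions $g\circ f_S\circ\nabla\varphi$ on $\mathcal X$, where $g:\mathbb R\to\mathbb R$ is nondecreasing, $\varphi:\mathbb R^d\to\mathbb R$ is convex, and $\nabla\varphi(x)\in\mathcal X$ for a.e. $x\in\mathcal X$. This class is stable under truncation and under multiplication by positive constants. We call $f_S$ *universal* if every function in $L^2$ is an $L^2$ limit of members of $\mathcal R(f_S)$.

The law $P_{X_S}=(\nabla\varphi)_\#P_{X_T}$ is not prescribed. This agrees with [1, Assumption II.3], which asks for the existence of a suitable $X_S$, and with the training objective of [1], in which the source task enters only through $f_S$. If $P_{X_S}$ were prescribed, then $\nabla\varphi$ would be fixed, and the class would consist of the monotone transforms of a single function.

The first lemma shows that regularity requirements on the two maps do not change the closure of the class.

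**Lemma II.1.** *Let $F\in\mathcal R(f_S)$ with $|F|\le M$, and let $q<\infty$. Then $F$ is an $L^q$ limit of members of $\mathcal R(f_S)$ that are bounded by $M$ and have a Lipschitz output map. One may also require either of the following:*

1. *$\varphi$ is a maximum of finitely many affine functions with slopes in $\mathcal X$;*
2. *$(\nabla\varphi)_\#P_{X_T}$ has a smooth positive density on $\mathcal X$.*

*Proof.* Truncate $g$ at $\pm M$. Interpolate it linearly on increasing finite sets whose union is dense and contains its jumps, and extend by constants. The interpolants converge to $g$ everywhere, so we may assume that $g$ is Lipschitz.

Approximate $(\nabla\varphi)_\#P_{X_T}$ weakly by laws on $\mathcal X$ that have finite support, or smooth positive densities. The optimal maps from $P_{X_T}$ to these laws converge to $\nabla\varphi$ in probability [14, Corollary 5.23], and bounded convergence applies. In the first case the potential has finitely many tangent planes at a.e. points of $\mathcal X$, and equals their maximum on $\mathcal X$. ∎

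### B. Decision Boundaries and Creases

For a compact set $\Gamma\subset\mathbb R^d$, define its *crease*

$$\rho(\Gamma):=\sup_\psi\ \inf_{z\in\Gamma}\ \operatorname{diam}\partial\psi(z),\tag{II.1}$$

where $\psi$ ranges over the 1-Lipschitz convex functions on $\mathbb R^d$. We set $\rho(\emptyset)=2$, the largest possible value.

The *decision boundary* $\Gamma_t$ of $f_S$ is the boundary of $\{f_S>t\}$ relative to $\mathcal X$. The crease of the model is

$$\rho(f_S):=\inf_{t\in\mathbb R}\rho(\Gamma_t).\tag{II.2}$$

For $d=1$, a set of $N$ points has crease $2/N$, so $2/\rho(f_S)$ counts how often the model can leave one level upwards. In higher dimensions the crease also sees curvature. Part 1 of the next lemma is essentially known [10], [12], and we include a proof for completeness.

**Lemma II.2.** *Let $d\ge2$ and let $\Gamma$ be compact.*

1. *$\rho(\Gamma)>0$ if and only if finitely many DC hypersurfaces cover $\Gamma$.*
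2. *If $\rho(\Gamma)>0$ and $\Gamma$ contains the graph of a Lipschitz function $\gamma$ over an open convex set $V\subset\mathbb R^{d-1}$, then $\gamma$ is DC on $V$.*

*Proof.* Suppose that $\psi$ is admissible in (II.1) and $\operatorname{diam}\partial\psi\ge r>0$ on $\Gamma$. Add $|z|^2$ to $\psi$, which only translates each subdifferential. Write $z=(z',z_d)$ and define the finite convex functions

$$u_a(z'):=\min_{s\in\mathbb R}\{\psi(z',s)-as\}.$$

Let $S(z)$ be the projection of $\partial\psi(z)$ on the last axis. If $a<b$ belong to $S(z)$, then $s=z_d$ attains both minima, and so

$$z_d=\frac{u_a(z')-u_b(z')}{b-a}.\tag{II.3}$$

When $S(z)$ has length at least $2\delta$, we can take $a,b$ to be consecutive multiples of $\delta$. The subdifferentials are uniformly bounded on $\Gamma$, so all such points of $\Gamma$ lie on finitely many DC graphs (II.3). At each $z\in\Gamma$, the projection of $\partial\psi(z)$ on some coordinate axis has length at least $r/\sqrt d$. Repeating the argument for each axis gives the covering.

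Conversely, consider a hypersurface $z_d=u(z')-v(z')$ with $u,v$ convex. At each of its points, the convex function $\max\{z_d+v(z'),u(z')\}$ has one-sided partial derivatives $0$ and $1$ in $z_d$. Sum these functions over the covering. Replace the sum by the supremum of its supporting affine functions at points of a large ball, and divide by the Lipschitz constant. This gives $\rho(\Gamma)>0$.

For part 2, take $\psi$ as in the first paragraph and put $U(z')=\psi(z',\gamma(z'))$. Both $U$ and $\gamma$ are differentiable at a.e. $z'\in V$. At such a point, the subgradient inequality along the graph shows that every $(x',a)\in\partial\psi(z',\gamma(z'))$ satisfies $x'=\nabla U-a\nabla\gamma$. Differences of subgradients are therefore parallel to $(-\nabla\gamma,1)$, and $S(z)$ has length at least $r/\sqrt{1+\operatorname{Lip}(\gamma)^2}$. Limits of subgradients are subgradients, so this bound holds on the whole graph.

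By (II.3), $\gamma$ agrees at each point with one of finitely many DC functions. A continuous function on an open convex set with this property is DC, by the mixing lemma [15, Lemma 4.8]. ∎

### C. Laguerre Diagrams on a Decision Boundary

Let $\ell_i(x)=x\cdot z_i-h_i$ be finitely many affine functions with distinct slopes $z_i$, called *sites*. Their *Laguerre diagram* consists of the convex cells

$$C_i=\{x\in\mathcal X:\ \ell_i(x)=\max_j\ell_j(x)\}.$$

These cover $\mathcal X$ and overlap in null sets. We first show that a set of small crease carries the sites of a fine diagram. The proof uses Browder's device of combining a partition of unity with Brouwer's theorem [16].

**Lemma II.3.** *Let $\Gamma$ be compact and nonempty, and let $r>\rho(\Gamma)$. There is a Laguerre diagram with sites in $\Gamma$ all of whose cells have diameter less than $Dr$.*

*Proof.* Let $\Psi$ be the set of 1-Lipschitz convex functions that vanish at $0$. It is compact and metrizable under locally uniform convergence. For fixed $z$, the map $\psi\mapsto\operatorname{diam}\partial\psi(z)$ is upper semicontinuous. Hence the sets

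$$O_z=\{\psi\in\Psi:\operatorname{diam}\partial\psi(z)<r\},\qquad z\in\Gamma,$$

are open, and they cover $\Psi$ because $r>\rho(\Gamma)$. Choose a finite subcover $O_{z_1},\dots,O_{z_N}$ and a subordinate continuous partition of unity $\chi_1,\dots,\chi_N$.

For a probability vector $\nu\in\mathbb R^N$, let $\varphi_\nu$ be the convex function on $\mathcal X$ with minimum $0$ whose gradient sends the uniform law to $\sum_i\nu_i\delta_{z_i}$. By Brenier's theorem [8] there is exactly one such continuous function. It is a maximum of affine functions with slopes $\{z_i:\nu_i>0\}$, and we denote their cells by $C_i(\nu)$.

The map $\nu\mapsto\varphi_\nu$ is continuous in the uniform norm. Indeed, the $\varphi_\nu$ are equi-Lipschitz, uniform convergence of convex functions implies a.e. convergence of their gradients, and uniqueness identifies every limit.

Fix $x_0\in\mathcal X$ and set

$$\psi_\nu(z):=\frac1D\max_{x\in\mathcal X}\{(x-x_0)\cdot z-\varphi_\nu(x)\}.$$

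Then $\nu\mapsto\psi_\nu$ is a continuous map into $\Psi$. At $z=z_i$, every $x\in C_i(\nu)$ attains the maximum. Thus

$$D^{-1}(C_i(\nu)-x_0)\subset\partial\psi_\nu(z_i).\tag{II.4}$$

By Brouwer's theorem, the map $\nu\mapsto(\chi_i(\psi_\nu))_{i\le N}$ has a fixed point. There $\nu_i>0$ implies $\psi_\nu\in O_{z_i}$, and (II.4) gives $\operatorname{diam}C_i(\nu)<Dr$. ∎

In the other direction, a large crease forces the cells to be long. The proof moves the cells apart without overlap, a device also used in [17].

**Lemma II.4.** *Let $0<r<\rho(\Gamma)$, and consider a Laguerre diagram with sites in $\Gamma$. There are unit vectors $e_i$ such that*

$$\sum_i s_i\le P/r,$$

*where $s_i$ is the $(d-1)$-dimensional volume of the projection of $C_i$ on $e_i^\perp$.*

*Proof.* Take a 1-Lipschitz convex $\psi$ such that each $\partial\psi(z_i)$ contains a segment $K_i$ of length $r$. Let $e_i$ be the direction of $K_i$. For $x\in C_i$, $y\in C_j$, $u\in K_i$ and $v\in K_j$, monotonicity of subdifferentials gives

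$$(x-y)\cdot(z_i-z_j)\ge0,\qquad(u-v)\cdot(z_i-z_j)\ge0.$$

So for $\tau>0$, any two of the sets $C_i+\tau K_i$ are separated by a hyperplane. They all lie in the $\tau$-neighborhood of $\mathcal X$, and $|C_i+\tau K_i|=|C_i|+\tau rs_i$ by Fubini's theorem. Steiner's formula yields

$$|\mathcal X|+\tau r\sum_is_i\le|\mathcal X|+\tau P+o(\tau).$$

Now let $\tau\to0$. ∎

Define $\operatorname{mesh}(\Gamma)$ as the infimum of the largest cell diameter over all diagrams with sites in $\Gamma$. Since $|C_i|\le s_i\operatorname{diam}C_i$, the two lemmas give, for every nonempty compact $\Gamma$,

$$\frac{|\mathcal X|}{P}\,\rho(\Gamma)\le\operatorname{mesh}(\Gamma)\le D\,\rho(\Gamma).\tag{II.5}$$

A general input map need not take any values near a decision boundary. The last lemma shows that its decision regions are nevertheless governed by a diagram with sites on that boundary.

**Lemma II.5.** *Let $\varphi=\max_i\ell_i$, where the finitely many affine functions $\ell_i$ have distinct slopes $a_i\in\mathcal X$. Let $t$ differ from all the values $f_S(a_i)$ and lie between the smallest and the largest. Put*

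$$E=\{x\in\mathcal X:f_S(\nabla\varphi(x))>t\}.$$

*There is a Laguerre diagram with sites in $\Gamma_t$ such that, up to null sets, both $E$ and $\mathcal X\setminus E$ meet every cell in a convex set.*

*Proof.* Let $I=\{i:f_S(a_i)>t\}$ and let $J$ be its complement. Put $w=\max_{i\in I}\ell_i-\max_{j\in J}\ell_j$, so that $E=\{w>0\}$ up to a null set.

For $i\in I$ and $j\in J$, the segment $[a_i,a_j]$ meets $\Gamma_t$ at a point $\lambda_{ij}a_i+(1-\lambda_{ij})a_j$ with $0<\lambda_{ij}<1$. Consider the diagram of the functions

$$\ell_{ij}=\lambda_{ij}\ell_i+(1-\lambda_{ij})\ell_j,$$

keeping one largest function whenever several have the same slope.

Let $C$ be the cell of $\ell_{ij}$, and suppose that $x\in C$ and $w(x)=0$. Then $\ell_k(x)=\ell_l(x)=\varphi(x)$ for some $k\in I$ and $l\in J$. Hence $\ell_{ij}(x)\ge\ell_{kl}(x)=\varphi(x)$. Since $\ell_i,\ell_j\le\varphi$, this forces $\ell_i(x)=\ell_j(x)$.

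It follows that $w$ has a constant sign on each of the convex sets $C\cap\{\ell_i>\ell_j\}$ and $C\cap\{\ell_i<\ell_j\}$. Up to a null set, $E\cap C$ is therefore empty, one of these two sets, or all of $C$. The same holds for $C\setminus E$. ∎

## III. Approximation Error and Sample Complexity of Transfer Learning

We measure the reach of a pretrained model by its worst-case error

$$\mathcal E_{p,q}(f_S):=\sup_{f\in\mathcal H^p}\ \inf_{F\in\mathcal R(f_S)}\|F-f\|_q .$$

**Theorem III.1.** *There is $c>0$, depending only on $\mathcal X$, such that for every continuous $f_S$, every $0<p\le1$ and every $1\le q\le\infty$,*

$$c\,\rho(f_S)^p\le\mathcal E_{p,q}(f_S)\le D^p\rho(f_S)^p.\tag{III.1}$$

*In particular, $f_S$ is universal if and only if $\rho(f_S)=0$. Moreover:*

1. *Affine output maps suffice for the upper bound.*
2. *For each $\rho_0\in(0,2]$ there is one target in $\mathcal H^p$ whose $L^1$ distance from $\mathcal R(f_S)$ is at least $c\rho_0^p$ for every model with $\rho(f_S)\ge\rho_0$.*

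*Proof.* It is enough to prove the upper bound for $q=\infty$ and the lower bound for $q=1$. The criterion for universality then follows, since the positive multiples of $\mathcal H^1$ are dense in $L^2$.

**Upper bound.** Let $f\in\mathcal H^p$. If $\rho(f_S)\ge1$, a constant function already has error at most $D^p$. Otherwise fix $r\in(\rho(f_S),1)$ and a level $t$ with $\rho(\Gamma_t)<r$. Then $\Gamma_t$ is nonempty. Lemma II.3 gives functions $\ell_i(x)=x\cdot z_i-h_i$ with $z_i\in\Gamma_t$, whose cells are nonempty and have diameter less than $Dr$. Pick $x_i\in C_i$.

Let $R=\max_{x\in\mathcal X}|x|$. As $\delta\downarrow0$, the compact sets

$$C_i^\delta=\{x\in\mathcal X:\ \ell_i(x)\ge\max_j\ell_j(x)-2R\delta\}$$

decrease to $C_i$. Fix $\delta>0$ so small that they all have diameter less than $Dr$ and the balls $B(z_i,\delta)$ are disjoint.

We have $f_S(z_i)=t$, and $f_S$ exceeds $t$ somewhere in the convex set $B(z_i,\delta)\cap\mathcal X$. By the intermediate value theorem, for small $\eta>0$ there are points $\tilde z_i\in B(z_i,\delta)\cap\mathcal X$ with

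$$f_S(\tilde z_i)=t+\eta\,(1+f(x_i))\quad\text{for all }i.$$

Set $\varphi(x)=\max_i(x\cdot\tilde z_i-h_i)$ and $g(y)=(y-t)/\eta-1$. The $i$th cell of $\varphi$ lies in $C_i^\delta$, and $g\circ f_S\circ\nabla\varphi=f(x_i)$ a.e. on that cell. The error is thus at most $(Dr)^p$ almost everywhere. Let $r\downarrow\rho(f_S)$.

**Lower bound.** Let $\rho(f_S)\ge\rho_0>0$ and put $r=\rho_0/2\le1$. Take $n=3(d+1)^2$ and $\xi_j=(j,j^2,\dots,j^d)$ for $1\le j\le n$. Any $d$ of these vectors are linearly independent. By compactness of the sphere, there is $\theta>0$ such that, for every unit vector $e$, at most $d-1$ indices satisfy $|\xi_j\cdot e|<\theta$. For $\varepsilon>0$, define

$$\sigma(x)=\sum_{j=1}^n\cos(\xi_j\cdot x/\varepsilon).$$

*Step 1: decision regions.* Let $A$ be a set $E$ as in Lemma II.5, or its complement. Take the diagram given by that lemma, and the directions $e_i$ given by Lemma II.4.

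Up to a null set, $A\cap C_i$ is convex, so lines parallel to $e_i$ meet it in intervals. If $|\xi_j\cdot e_i|\ge\theta$, the $j$th cosine has integral at most $2\varepsilon/\theta$ in absolute value over each such interval. Each of the remaining cosines, at most $d-1$ in number, is bounded by $1$. Hence

$$\Big|\int_{A\cap C_i}\sigma\,dx\Big|\le(d-1)|A\cap C_i|+\frac{2n\varepsilon}{\theta}s_i .$$

Summing over the cells gives

$$\Big|\int_A\sigma\,dx\Big|\le(d-1)|A|+\frac{2nP}{\theta}\,\frac{\varepsilon}{r}.\tag{III.2}$$

This also holds for $A=\emptyset$ and $A=\mathcal X$. For the latter, treat $\mathcal X$ as one cell, whose projections have volume at most $P\le P/r$.

*Step 2: transferred models.* Let $F=g\circ f_S\circ\nabla\varphi$ with $|F|\le n$, and suppose first that $\varphi$ is as in Lemma II.1(1). Since $g$ is nondecreasing and $\nabla\varphi$ takes finitely many values, each of the sets $\{F>y\}$ and $\{F<-y\}$ is covered by Step 1. Integrating (III.2) in the identity

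$$F=\int_0^n(\mathbf 1_{\{F>y\}}-\mathbf 1_{\{F<-y\}})\,dy,$$

we obtain

$$\langle F,\sigma\rangle\le(d-1)\|F\|_1+K\varepsilon/r,\qquad K:=\frac{4n^2P}{\theta|\mathcal X|}.\tag{III.3}$$

By Lemma II.1, this extends to all $F\in\mathcal R(f_S)$ with $|F|\le n$.

*Step 3: the target.* By the Riemann–Lebesgue lemma, $\|\sigma\|_2^2\to n/2$ as $\varepsilon\to0$. So there is $\varepsilon_0>0$, depending only on $\mathcal X$, such that $\|\sigma\|_2\ge d+1$ for $\varepsilon\le\varepsilon_0$. For such $\varepsilon$,

$$\|\sigma\|_2^2-(d-1)\|\sigma\|_1\ge\|\sigma\|_2\,(\|\sigma\|_2-d+1)\ge4.$$

Choose $\varepsilon=c_1r$ with $c_1=\min\{1,\varepsilon_0,1/K\}$. For $F$ as in (III.3), put $\Delta=\|F-\sigma\|_1$. Then

$$\|\sigma\|_2^2\le\langle F,\sigma\rangle+n\Delta\le(d-1)\|\sigma\|_1+1+(n+d)\Delta,$$

so $\Delta\ge3/(n+d)$. Truncation at $\pm n$ cannot increase the distance to $\sigma$, so this bound holds for every $F\in\mathcal R(f_S)$.

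Finally, let $M=\max\{2n,\sum_j|\xi_j|\}$. Since $|\sigma(x)-\sigma(y)|\le M\min\{1,|x-y|/\varepsilon\}$, the function $f=\varepsilon^p\sigma/M$ belongs to $\mathcal H^p$. It does not depend on $f_S$. Its $L^1$ distance from $\mathcal R(f_S)$ is at least

$$\frac{3\varepsilon^p}{M(n+d)}\ge\frac{3c_1}{2M(n+d)}\,\rho_0^p.\qquad\blacksquare$$

**Remark on Theorem III.1.** We record three consequences.

- By Lemma II.2, a model in dimension $d\ge2$ is universal as soon as one of its decision boundaries cannot be covered by finitely many DC hypersurfaces. A small piece of one boundary is enough.
- Consider the targets that satisfy (I.1) exactly, with a Lipschitz output map and a smooth source density, as required in [1]. By Lemma II.1, they are dense in $L^2$ if and only if $\rho(f_S)=0$.
- Suppose that the pretrained model may be selected from a library $\mathcal F$ after the target is revealed. By part 2, the worst-case error is of order $\inf_{f_S\in\mathcal F}\rho(f_S)^p$. In this sense, a library of any size is no better than its best single members. This covers a frozen feature extractor $\Phi$ with a trainable linear head, for which $\mathcal F=\{v\cdot\Phi\}_v$.

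We turn to learning from data. The learner observes $m$ i.i.d. pairs $(X_T^i,Y_T^i)$, where $Y_T^i=f_T(X_T^i)+\zeta_i$ with independent standard Gaussian noise. A *transfer estimator* is any estimator with values in $\mathcal R(f_S)$. Without this constraint, the minimax $L^2$ risk over $\mathcal H^p$ is of order $m^{-p/(2p+d)}$ [18], [19].

**Theorem III.2.** *For every continuous $f_S$ and $0<p\le1$,*

$$\inf_{\hat f_m\in\mathcal R(f_S)}\ \sup_{f_T\in\mathcal H^p}\mathbb E\|\hat f_m-f_T\|_2\ \asymp\ m^{-\frac p{2p+d}}+\rho(f_S)^p,$$

*with constants that do not depend on $m$ or $f_S$.*

*Proof.* The risk is at least the unconstrained minimax risk, and at least $\mathcal E_{p,2}(f_S)$. This gives the lower bound.

For the upper bound, let $\delta=m^{-p/(2p+d)}$. Apply Theorem III.1 to a finite $\delta$-net of $\mathcal H^p$. We obtain $F_1,\dots,F_N\in\mathcal R(f_S)$ such that each $f\in\mathcal H^p$ is within $D^p\rho(f_S)^p+2\delta$ of some $F_k$. Let $\tilde f_m$ be a rate-optimal unconstrained estimator, and let $\hat f_m$ be the $F_k$ nearest to it. Then

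$$\|\hat f_m-f_T\|_2\le2\|\tilde f_m-f_T\|_2+\min_k\|F_k-f_T\|_2 .$$

Taking expectations finishes the proof. ∎

**Remark on Theorem III.2.** Freezing the model costs nothing in rate until $m$ is of order $\rho(f_S)^{-(2p+d)}$. Beyond that size, further samples improve the worst-case risk by at most a constant factor.

There is no conflict with the faster rate stated in [1, Theorem III.2]. That estimator receives samples from the source-side law for which (I.1) holds. Here that law is unknown, and in our construction it is what encodes the target.

## IV. Examples of Pretrained Models

Throughout this section, $d\ge2$.

### A. Piecewise Affine and Smooth Models

**Proposition IV.1.**

1. *If $f_S$ agrees at each point with one of $N$ affine functions, then $\rho(f_S)\ge2/N$.*
2. *If $f_S=u-v$ with $u,v$ convex and $\Lambda$-Lipschitz on $\mathcal X$, and $|\nabla f_S|\ge c_0>0$ a.e., then $\rho(f_S)\ge c_0/\Lambda$.*

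*In particular, no finite ReLU network is universal. Nor is any model with a Lipschitz gradient and no critical point in $\mathcal X$.*

*Proof.* For part 1, a point $z\in\Gamma_t$ is a limit of points where $f_S=\ell>t$, for one of the affine functions $\ell$. So $\ell$ is nonconstant and $\ell(z)=t$. Hence $\Gamma_t$ lies in at most $N$ hyperplanes. In (II.1), take the average of the distances to these hyperplanes.

For part 2, extend $u$ and $v$ to convex $\Lambda$-Lipschitz functions on $\mathbb R^d$, and let $\psi=\max\{u,v+t\}/\Lambda$. At $z\in\Gamma_t$ the two terms are equal, so $\Lambda\,\partial\psi(z)$ contains $\partial u(z)\cup\partial v(z)$. Approach $z$ through points where $u$ and $v$ are differentiable and $|\nabla u-\nabla v|\ge c_0$. In the limit we obtain two such subgradients at distance at least $c_0$.

If $\nabla f_S$ is $M$-Lipschitz, part 2 applies with $v=M|z|^2/2$. ∎

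The order $1/N$ cannot be improved. On a cube, a regular sawtooth in $z_1$ with $N$ pieces has a decision boundary that contains a grid of spacing $O(1/N)$. The Voronoi diagram of this grid and (II.5) give $\rho(f_S)=O(1/N)$.

### B. The Smoothness Threshold

Assumption III.1 of [1] requires $|\nabla f_S|$ to be bounded above and away from zero. Under this condition, Proposition IV.1 excludes universal models of class $\mathcal C^2$. The exponent $2$ is sharp.

**Proposition IV.2.** *Suppose that $0$ is an interior point of $\mathcal X$, and let $b>0$. The model*

$$f_S(z)=z_d+\omega(z_1),\qquad\omega(s)=|s|^{2b+1}\sin(|s|^{-b}),\quad\omega(0)=0,$$

*is universal. It is of class $\mathcal C^{1+\beta}$ with $\beta=b/(b+1)$, and $|\nabla f_S|\ge1$.*

*Proof.* The function $\omega$ is even, and for $s>0$,

$$\omega'(s)=(2b+1)s^{2b}\sin(s^{-b})-bs^b\cos(s^{-b}).$$

On bounded intervals, $|\omega'(s)|\le Cs^b$ and $|\omega''(s)|\le C/s$. Hence, for $0<h\le1$,

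$$|\omega'(s+h)-\omega'(s)|\le C'\min\{(s+h)^b,h/s\}\le C''h^{\beta},$$

as one sees by comparing $s$ with $h^{1/(b+1)}$. This proves the regularity.

Near the origin, $\Gamma_0$ is the graph $z_d=-\omega(z_1)$. At $s=(k\pi)^{-1/b}$ we have $\omega'(s)=(-1)^{k+1}b/(k\pi)$. So $\omega'$ has infinite variation in every neighborhood of $0$, and $\omega$ is not DC there. Lemma II.2(2) gives $\rho(\Gamma_0)=0$. ∎

For example, $z_2+z_1^3\sin(1/z_1)$ approximates every task in the plane. The model $z_2+z_1^4\sin(1/z_1)$ has a Lipschitz gradient, and so does not.

**Remark on Proposition IV.2.** Such models pay for universality with a steep output map. Let $f_S$ be of class $\mathcal C^{1+\beta}$ near $\mathcal X$, with $0<\beta<1$ and no critical point. Symmetric mollification at a small scale $\delta$ changes $f_S$ by $O(\delta^{1+\beta})$ and gives a Hessian of size $O(\delta^{\beta-1})$. By Proposition IV.1(2), the mollified model has crease at least $c\delta^{1-\beta}$.

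If output maps must be $L$-Lipschitz, with $L\ge1$, the worst-case error over $\mathcal H^1$ is therefore at least $c'\delta^{1-\beta}-CL\delta^{1+\beta}$. Taking $\delta^{2\beta}$ to be a small multiple of $1/L$ gives the lower bound $c''L^{-(1-\beta)/(2\beta)}$. We do not know whether this exponent is optimal.

### C. Untrained Networks

Consider a two-layer ReLU network at initialization,

$$G_k(z)=k^{-1/2}\sum_{i=1}^ka_i\,(w_i\cdot z+b_i)_+,$$

with independent standard Gaussian parameters. Its infinite-width limit [20] is the Gaussian field

$$G(z)=\int(w\cdot z+b)_+\,dW(w,b),$$

where $W$ is white noise with respect to the standard Gaussian measure on $\mathbb R^{d+1}$.

**Theorem IV.3.** *Almost surely, $G$ is universal. Moreover, for every $\delta>0$ and $0<p\le1$, we have $\mathcal E_{p,\infty}(G_k)\le\delta$ with probability tending to one as $k\to\infty$.*

*Proof.* The mean-square gradient of $G$ is $V(z)=\int w\mathbf 1_{\{w\cdot z+b>0\}}\,dW$. By symmetry it has covariance $I/2$. Since $b$ has a bounded density, $\mathbb E|V(z)-V(y)|^2\le C|z-y|$. By Gaussian moment bounds and Kolmogorov's criterion, $V$ has a continuous version. Integrating along segments shows that $G$ has a $\mathcal C^1$ version with $\nabla G=V$.

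*Step 1: tangential second differences are large.* Fix $z$. For a unit vector $e$ and $0<h\le1$, write

$$\Delta_h(z,e):=G(z+he)+G(z-he)-2G(z)=\int Q\,dW,$$

where $Q=(h|w\cdot e|-|w\cdot z+b|)_+$. Restricting to $|w|\le2$, $|w\cdot e|\ge1$ and $|w\cdot z+b|\le h/2$ gives $\mathbb EQ^2\ge ch^3$. Integrating first in $b$ gives $\mathbb E[Q|w|]\le Ch^2$. Both bounds are uniform in $e$. Hence, conditionally on $V(z)$, the variable $\Delta_h(z,e)$ is Gaussian with variance at least $ch^3-2C^2h^4$.

Choose a unit vector $e(z)\perp V(z)$ as a Borel function of $V(z)$. For every $M$,

$$\mathbb P\big(|\Delta_h(z,e(z))|\le Mh^2\big)=O(M\sqrt h)\quad\text{as }h\to0.$$

So each fixed $z$ belongs with probability zero to the random Borel set

$$Z=\Big\{z:\ \sup_{0<h\le1}h^{-2}|\Delta_h(z,e(z))|<\infty\Big\}.$$

By Fubini's theorem, $|Z|=0$ almost surely.

*Step 2: a positive crease would make them small.* Fix an interior point $z^0$ of $\mathcal X$. Almost surely $\partial_dG(z^0)\ne0$. Then $z\mapsto(z',G(z))$ is a $\mathcal C^1$ diffeomorphism from a small neighborhood of $z^0$ onto a box. In this neighborhood, each level set is the graph of a Lipschitz $\mathcal C^1$ function $\gamma_t$ and is contained in $\Gamma_t$.

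Suppose that $\rho(G)>0$. By Lemma II.2(2), every $\gamma_t$ is DC. By Alexandrov's theorem, it has a second-order expansion at a.e. $z'$. At the corresponding point $z$ of the graph, the points $z\pm he(z)$ lie within $O(h^2)$ of the level set. As $G$ is locally Lipschitz, $z\in Z$. Fubini's theorem in the coordinates $(z',t)$ now gives $|Z|>0$. By Step 1, $\rho(G)=0$ almost surely.

*Step 3: finite width.* Let $f_S$ be universal. Take a finite $\delta/3$-net of $\mathcal H^p$ in the uniform norm. By Theorem III.1, each of its members can be approximated within $\delta/3$ using an affine output map. These finitely many approximations move by less than $\delta/3$ when $f_S$ is perturbed slightly in the uniform norm. Thus there is an open set $O\subset C(\mathcal X)$ that contains all universal models and on which $\mathcal E_{p,\infty}\le\delta$.

The finite-dimensional laws of $G_k$ converge to those of $G$. Conditioning on the first layer gives $\mathbb E|G_k(z)-G_k(y)|^{2j}\le C_j|z-y|^{2j}$ for every $j$, uniformly in $k$. Hence $G_k\to G$ in law in $C(\mathcal X)$, and

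$$\liminf_{k\to\infty}\mathbb P(G_k\in O)\ge\mathbb P(G\in O)=1.\qquad\blacksquare$$

An accurate factorization (I.1) is therefore not, by itself, evidence that two tasks are related. Unless the source-side law is prescribed or the maps are further constrained, every target in $L^2$ has one through a model that was never trained.
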